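# The Price of Instantaneous Reciprocity in Network Resource Sharing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Nash welfare operators can lose under instantaneous reciprocity, the rule that charges each shared part of a resource equally to its users and gives all operators the same budget. Utilities are assumed concave, homogeneous of degree one and nonincreasing in interference, as are the equivalent rates of $\alpha$-fair operators. For $N$ operators the worst-case loss is a factor $\exp(1-(4+o(1))/\ln N)$, and it is always below $e$. We also find the exact worst case, over all $N$, against allocations in which at most $k$ operators share any part. If in addition no operator may do worse than on a private $1/N$ share, this worst case rises to the harmonic number $H_k$. The mutual renting game always has a Nash equilibrium within the factor $H_k$.

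## I. Introduction

Spectrum sharing protocols have to work among operators that pursue their own interests. Unregulated one-shot play can be very inefficient [1], so protocols restrict what each operator may take. One approach keeps books on favors over many periods [2]. Another requires the books to balance in every period.

Hailu, Freij-Hollanti, Dowhuszko and Tirkkonen [3] developed the second approach for $N$ operators. Any subset may share a part of the resource. Its members are charged equally for that part, and each operator's charges must total $1/N$. This constraint is called *instantaneous reciprocity*. They proved that the resulting game has a Nash equilibrium, and left near Pareto-optimality open. In their two-operator simulations, a centralized scheduler lost little by obeying the constraint.

Related accounting rules appear in public economics. With personalized prices, equal budgets support the allocation of maximum Nash welfare when utilities are concave and homogeneous [4], [5]. Instantaneous reciprocity instead imposes equal prices within each group. Equal splitting among those still being served is the principle of serial cost sharing [6], [7]. Reciprocity has also been studied in data exchange, where it balances utilities rather than resource charges [8].

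For selfish players, equal splitting is known to produce harmonic-number bounds in network design [9], cost-sharing mechanisms [10] and coalition formation [11]. These bounds concern sums of monetary costs and values. In [3] there is no money, and each player divides a fixed budget among many coalitions.

In this paper we ask what the reciprocity constraint itself costs, and how much more is lost when players may refuse to share. We measure efficiency by Nash welfare, for concave, homogeneous utilities that do not increase with interference. The benchmark is the best allocation in which at most $k$ players share any part. The exact worst-case loss factors, over all numbers of players, are as follows.

| Requirement on the allocation | Worst-case factor |
|---|---|
| No player does worse than on a private $1/N$ share | $1$ |
| Instantaneous reciprocity | $e^{\kappa_k}$ |
| Both of the above | $H_k$ |
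| Best Nash equilibrium of the mutual renting game | $H_k$ |

Here $H_k=1+\frac12+\dots+\frac1k$ and

$$\kappa_k=\max\Big\{-\sum_{i=1}^k c_i\ln\sum_{j=1}^k\min(c_i,c_j)\ :\ c\ge0,\ \sum_{i=1}^k c_i=1\Big\}.$$

We show that $\kappa_k=1-(4+o(1))/\ln k$. So reciprocity alone costs a constant factor, whose supremum is exactly $e$. A logarithmic loss appears only when it is combined with the right to refuse. For the mutual renting game, we also settle how close to Pareto-optimal the best equilibrium must be: the worst-case factor is $\ln N+O(1)$.

Our algorithm applies the serial principle of [6], [7] with budgets in place of demands. The equilibrium bound joins the peeling argument of [10], [11] to a concave-utility version of stable fractional matchings [12], [13]. We know of no earlier worst-case bound on the cost of the reciprocity constraint.

Sections II and III set up the model and the efficiency measure. Section IV determines the price of reciprocity, and Section V treats equilibria. Section VI applies the results to inter-operator sharing, and Section VII concludes.

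## II. System model

The players form the set $\mathcal N=\{1,\dots,N\}$. A *pattern* $\mathbf b\ge0$ assigns an amount $b_S$ of resource to each nonempty $S\subseteq\mathcal N$, to be used simultaneously by the members of $S$. Let $\mathcal B$ be the set of patterns with $\sum_S b_S=1$. Let $\mathcal B_k$ contain those which also have $b_S=0$ for $|S|>k$. We write $\mathbf e_S$ for a unit vector and $\mathcal P_n$ for the family of sets containing $n$.

Player $n$ has a utility $u_n(\mathbf b)\ge0$ that depends only on $(b_S)_{S\in\mathcal P_n}$. Throughout the paper we assume:

- **(A1)** $u_n$ is continuous, concave and positively homogeneous of degree one, and $u_n(\mathbf e_{\{n\}})>0$.
- **(A2)** $u_n(\mathbf b+t\mathbf e_T)\ge u_n(\mathbf b+t\mathbf e_S)$ whenever $n\in T\subseteq S$ and $t\ge0$.

Assumption (A2) says that removing interferers never hurts. By (A1), $u_n$ is superadditive, and hence nondecreasing. Unlike [3], we do not assume strict concavity or differentiability. Section VI verifies (A1) and (A2) for the $\alpha$-fair operators of [3].

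Most of our examples use *pairwise* utilities. These are given by numbers $d_{nm}\in[0,1]$ through

$$u_n(\mathbf b)=\sum_{S\in\mathcal P_n}v_{nS}b_S,\qquad v_{n\{n\}}=1,\qquad v_{nS}=\min_{m\in S\setminus\{n\}}d_{nm}\quad(|S|\ge2).\tag{1}$$

They satisfy both assumptions.

## III. Problem formulation

### A. Instantaneous reciprocity

The *charge* of player $n$ is $\chi_n(\mathbf b)=\sum_{S\in\mathcal P_n}b_S/|S|$. The reciprocal patterns form the polytope

$$\mathcal F=\{\mathbf b\ge0:\ \chi_n(\mathbf b)=1/N\text{ for all }n\}.$$

The charges sum to $\sum_S b_S$, so $\mathcal F\subseteq\mathcal B$.

### B. The mutual renting game

The default pattern $\mathbf b^0$ gives each singleton $1/N$. Player $n$ submits a bid $(a_{nS})_{S\in\mathcal P_n}\ge0$ with $\sum_S a_{nS}/|S|=1/N$. The outcome maximizes $\sum_S|b_S-b^0_S|$ over those $\mathbf b\in\mathcal F$ in which $b_S$ lies between $b^0_S$ and $a_{nS}$ whenever $n\in S$. This is the mutual renting game (MRG) of [3].

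**Lemma 1.** *The outcome of the MRG is unique. It has $b_S=\min_{n\in S}a_{nS}$ for $|S|\ge2$, and the singleton entries are determined by $\mathbf b\in\mathcal F$.*

*Proof.* On $\mathcal F$ the objective equals $2\sum_{|S|\ge2}b_S$. Each such $b_S$ is at most $\min_{n\in S}a_{nS}$. If all these bounds are attained, then $b_{\{n\}}=1/N-\sum_{S\in\mathcal P_n,|S|\ge2}b_S/|S|$ lies in $[a_{n\{n\}},1/N]$. So this choice is feasible. ∎

Let $\mathcal E$ be the set of pure Nash equilibrium outcomes. Let $\mathcal I$ be the set of *individually rational* patterns, namely those $\mathbf b\in\mathcal B$ with $u_n(\mathbf b)\ge u_n(\mathbf b^0)$ for all $n$. A player secures $u_n(\mathbf b^0)$ by bidding the default, so $\mathcal E\subseteq\mathcal F\cap\mathcal I$.

### C. Efficiency measure

The Nash welfare is $W(\mathbf b)=\prod_n u_n(\mathbf b)^{1/N}$. The *price* of a requirement $\mathcal X$ is

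$$\Pi_k(\mathcal X)=\sup\ \frac{\max_{\mathbf b\in\mathcal B_k}W(\mathbf b)}{\sup_{\mathbf b\in\mathcal X}W(\mathbf b)},$$

where the outer supremum runs over all $N$ and all utilities. For fixed $N$, let $\rho_N$ be the supremum of $\max_{\mathcal B}W/\max_{\mathcal F}W$ over all utilities.

Individual rationality alone is free, by a standard argument (compare [4]).

**Proposition 1.** *Every maximizer $\mathbf b^*$ of $W$ on $\mathcal B_k$ lies in $\mathcal I$. Hence $\Pi_k(\mathcal I)=1$.*

*Proof.* We have $W(\mathbf b^*)\ge W(\mathbf b^0)>0$. Put $r=u_n(\mathbf e_{\{n\}})/u_n(\mathbf b^*)$. Passing to $(1-t)\mathbf b^*+t\mathbf e_{\{n\}}$ multiplies $W^N$ by at least $(1-t)^{N-1}(1-t+tr)$. The derivative of this factor at $t=0$ is $r-N$, so $r\le N$. Thus the price is at most $1$, and $N=1$ gives equality. ∎

## IV. The price of reciprocity

For a probability vector $c$, define

$$t_i(c)=\sum_j\min(c_i,c_j),\qquad \Psi(c)=-\sum_i c_i\ln t_i(c),$$

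with $0\ln0=0$. Since $c_i\le t_i\le1$, the function $\Psi$ is continuous. Its maximum over vectors of length $k$ is $\kappa_k$. Appending a zero does not change $\Psi$, so $\kappa_k$ is nondecreasing in $k$. For $c_1\le1/2$ we have $\Psi(c_1,1-c_1)=-c_1\ln(2c_1)$, which gives $\kappa_2=1/(2e)$.

### A. Serial thinning

Algorithm 1 hands out resource in the proportions of a target pattern $\mathbf b^*$. A player leaves when her budget is spent. The sets that contained her then continue without her.

> **Algorithm 1: Serial thinning**
>
> 1. Set $A\leftarrow\mathcal N$, $\mathbf b\leftarrow0$ and $\tau\leftarrow0$.
> 2. While $A\ne\emptyset$:
>    - Let $\phi_n=\sum_{S\in\mathcal P_n}b_S^*/|S\cap A|$ for $n\in A$.
>    - Let $\delta=\min_{n\in A}\,(1/N-\chi_n(\mathbf b))/\phi_n$.
>    - For each $S$ meeting $A$, add $\delta b^*_S$ to $b_{S\cap A}$.
>    - Set $\tau\leftarrow\tau+\delta$.
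>    - For each $n\in A$ with $\chi_n(\mathbf b)=1/N$, set $\theta_n\leftarrow\tau$ and remove $n$ from $A$.

The algorithm does not use the utilities.

**Theorem 1.** *Let $\mathbf b^*\in\mathcal B_k$, and suppose every player belongs to some $S$ with $b^*_S>0$. Algorithm 1 stops after at most $N$ rounds with $\mathbf b\in\mathcal F\cap\mathcal B_k$. Moreover:*

*(a) $u_n(\mathbf b)\ge\theta_nu_n(\mathbf b^*)$ for all $n$ and all utilities satisfying (A1) and (A2);*

*(b) the $j$-th smallest $\theta_n$ is at least $j/N$;*

*(c) $\prod_n\theta_n^{1/N}\ge e^{-\kappa_k}$.*

*Proof.* A round raises the charge of each $n\in A$ by $\delta\phi_n>0$ and leaves the other charges unchanged. At least one player then leaves, with charge exactly $1/N$. Only subsets of sets used by $\mathbf b^*$ receive resource. This proves the first claim.

(a) In a round with $n\in A$, player $n$ receives $\delta\sum_{S\in\mathcal P_n}b_S^*\mathbf e_{S\cap A}$. Applying (A2) one set at a time shows that this is worth at least $\delta u_n(\mathbf b^*)$. Sum over these rounds, using superadditivity.

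(b) By time $\tau$, at most $\tau$ units have been handed out. When $j$ players have left, the charges total at least $j/N$.

(c) Let $A(\tau)=\{m:\theta_m>\tau\}$. For $n\in S$, put

$$p_{nS}=\int_0^{\theta_n}\frac{d\tau}{|S\cap A(\tau)|},\qquad q_S=\sum_{n\in S}p_{nS}.$$

The final charges give

$$\sum_{S\in\mathcal P_n}b_S^*p_{nS}=\frac1N,\qquad\text{and hence}\qquad\sum_S b^*_Sq_S=1.\tag{2}$$

Each departure time can be recovered from any single set $S\ni n$, because

$$\sum_{m\in S}\min(p_{nS},p_{mS})=\int_0^{\theta_n}\sum_{m\in S}\frac{\mathbb 1[m\in A(\tau)]}{|S\cap A(\tau)|}\,d\tau=\theta_n .$$

Thus $\theta_n=q_S\,t_n(c^S)$ for the probability vector $c^S=(p_{nS}/q_S)_{n\in S}$. For $|S|\le k$, the inequality $q\ln q\ge q-1$ now gives

$$\sum_{n\in S}p_{nS}\ln\theta_n=q_S\ln q_S-q_S\Psi(c^S)\ge q_S-1-\kappa_kq_S .$$

Multiply by $b_S^*$ and sum over $S$. By (2), the result is $\frac1N\sum_n\ln\theta_n\ge-\kappa_k$. ∎

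### B. Tightness

A lower bound must cover every reciprocal pattern, including those in which players join a set only to absorb its charges. The next lemma does this with a dual certificate.

**Lemma 2.** *Partition $\mathcal N$ into nonempty classes $\mathcal N_1,\dots,\mathcal N_k$, and put $c_i=|\mathcal N_i|/N$. Let $u_n(\mathbf b)=\sum_{S\in\mathcal P_n}v_{nS}b_S$ with $v_{nS}\in\{0,1\}$. Say that $S$ serves its member $n$ if $v_{nS}=1$. Suppose that*

*(i) a set serving two or more players has at most one member in each class;*

*(ii) some $\mathbf b^*\in\mathcal B_k$ gives utility $1/|\mathcal N_i|$ to every player of class $i$, for each $i$.*

*Then $W(\mathbf b^*)\ge e^{\Psi(c)}W(\mathbf b)$ for every $\mathbf b\in\mathcal F$.*

*Proof.* Order the classes so that $c_1\le\dots\le c_k$. Define

$$w_i=\frac{c_i}{t_i(c)},\qquad y_i=w_i+\sum_{j>i}(w_i+w_j).$$

The quantity $1/w_i=\sum_j\min(1,c_j/c_i)$ is nonincreasing in $i$. Hence $w_i\le w_k\le y_j$ for all $i$ and $j$. Write $w(n)$ and $y(n)$ for the values of the class of $n$. We claim that every $S$ satisfies

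$$\sum_{n\in S}w(n)v_{nS}\le\frac1{|S|}\sum_{n\in S}y(n).\tag{3}$$

If $S$ serves at most one player, the left side is at most $w_k$ and the right side is at least $w_k$. Otherwise the members of $S$ occupy a set $J$ of $|S|$ distinct classes, and (3) follows from

$$|J|\sum_{i\in J}w_i=\sum_{i\in J}w_i+\sum_{i,j\in J,\ i<j}(w_i+w_j)\le\sum_{i\in J}y_i .$$

Multiply (3) by $b_S$ and sum. Since every charge is $1/N$,

$$\sum_n w(n)u_n(\mathbf b)\le\sum_i c_iy_i=\sum_i w_i\Big((k-i+1)c_i+\sum_{j<i}c_j\Big)=\sum_i w_it_i=1 .$$

The arithmetic–geometric mean inequality and (ii) give

$$W(\mathbf b)\le\frac1N\prod_i w_i^{-c_i}=\prod_i\Big(\frac{t_i}{|\mathcal N_i|}\Big)^{c_i}=e^{-\Psi(c)}W(\mathbf b^*).\qquad∎$$

**Theorem 2.** *For every $k$, $\Pi_k(\mathcal F)=e^{\kappa_k}$. The supremum is the same over pairwise utilities with $d_{nm}=d_{mn}\in\{0,1\}$.*

*Proof.* A maximizer of $W$ on $\mathcal B_k$ has positive welfare, so Theorem 1 applies to it. This gives the upper bound. The case $k=1$ is trivial, so let $k\ge2$.

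By continuity, it suffices to reach the ratio $e^{\Psi(c)}$ for each positive rational probability vector $c$ of length $k$. Choose integers $h_i\ge2$ with $1/h_i$ proportional to $c_i$. Let $X=\prod_i\{1,\dots,h_i\}$.

The players are the axis-parallel lines of the grid $X$. Class $i$ consists of the $|X|/h_i$ lines in direction $i$, so the class proportions are $c$. Put $d_{nm}=1$ if the lines $n$ and $m$ meet, and $d_{nm}=0$ otherwise.

Each line fixes all coordinates but one. Two lines meet exactly when they agree on every coordinate that both fix. Hence pairwise intersecting lines have a common point.

Suppose $S$ serves two lines. They meet in a single point $x$. Every other line of $S$ meets both, and so passes through $x$. Distinct lines through $x$ have distinct directions, which proves (i).

For (ii), assign $1/|X|$ to the set of $k$ lines through each point. A line of class $i$ then has utility $h_i/|X|=1/|\mathcal N_i|$. Lemma 2 completes the proof. ∎

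### C. Dependence on the number of players

**Theorem 3.** *For every $N$, $\rho_N\le e^{\kappa_N}<e$. As $N\to\infty$, both $\ln\rho_N$ and $\kappa_N$ equal*

$$1-\frac{4+o(1)}{\ln N}.$$

*Proof.* Theorem 2 gives $\rho_N\le e^{\kappa_N}$. The estimates are in Appendix A. ∎

**Proposition 2.** *We have $\rho_2=\sqrt{32/27}\approx1.089$, attained by pairwise utilities.*

*Proof.* Let $\mathbf b^*$ maximize $W$ on $\mathcal B$. Write $\beta_n=b^*_{\{n\}}$, and assume $z=\beta_1-\beta_2\ge0$. Algorithm 1 gives $\theta_1=1/(1+z)$ and $\theta_2=\theta_1(1-\beta_2)/(1-\beta_1)$. Therefore

$$\frac1{\theta_1\theta_2}=(1+z)^2\Big(1-\frac z{1-\beta_2}\Big)\le(1+z)^2(1-z)\le\frac{32}{27}.$$

For equality, take $d_{12}=1/4$ and $d_{21}=1$. A reciprocal pattern with $b_{\{1,2\}}=x$ has $u_1u_2=(2-x)(1+x)/8\le9/32$. The pattern with $b_{\{1\}}=1/3$ and $b_{\{1,2\}}=2/3$ has $u_1u_2=1/3$. ∎

## V. Efficiency of equilibrium points

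The pattern produced by Algorithm 1 need not be individually rational. We now determine what can be achieved in equilibrium. By Lemma 1, bidding the default is always an equilibrium, so we study the best equilibrium.

We need some facts about a supergradient $\mathbf v_n=(v_{nS})_{S\in\mathcal P_n}$ of $u_n$ at a strictly positive pattern $\mathbf z$. Homogeneity gives

$$\langle\mathbf v_n,\mathbf z\rangle=u_n(\mathbf z),\qquad\langle\mathbf v_n,\mathbf b'\rangle\ge u_n(\mathbf b')\quad\text{for all }\mathbf b'\ge0.\tag{4}$$

In particular, $\mathbf v_n\ge0$ and $v_{n\{n\}}>0$. If $n\in T\subseteq S$, then (A2) gives $u_n(\mathbf z+t\mathbf e_T-t\mathbf e_S)\ge u_n(\mathbf z)$ for small $t>0$. Hence

$$v_{nT}\ge v_{nS}.\tag{5}$$

**Lemma 3.** *For each $\varepsilon>0$ there exist $\mathbf b\in\mathcal F$, numbers $\lambda_n>0$, and supergradients $\mathbf v_n$ of $u_n$ at $\mathbf b+\varepsilon\mathbf 1$ such that*

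$$\min_{n\in S}\big(|S|v_{nS}-\lambda_n\big)\le0\quad\text{for all }S,\ \text{with equality if }b_S>0.\tag{6}$$

*Proof.* See Appendix B. ∎

The number $\lambda_n$ is the least return per unit of charge that player $n$ accepts. For linear utilities, (6) describes a stable fractional hypergraph matching in the sense of [13].

**Theorem 4.** *The MRG has an equilibrium outcome $\mathbf b$ such that every pattern $\mathbf b'\ge0$ satisfies*

$$\frac1N\sum_n\frac{u_n(\mathbf b')}{u_n(\mathbf b)}\le\sum_SH_{|S|}\,b'_S.\tag{7}$$

*In particular, $W(\mathbf b')\le H_kW(\mathbf b)$ for all $k$ and all $\mathbf b'\in\mathcal B_k$. Also, no coalition $C$ can divide $|C|/N$ units among its subsets so that every member gets more than $H_{|C|}$ times her utility at $\mathbf b$.*

*Proof.* Fix $\varepsilon>0$, and take $\mathbf b$, $\lambda_n$ and $\mathbf v_n$ from Lemma 3. By (6),

$$v_{n\{n\}}\le\lambda_n\le|S|v_{nS}\quad\text{whenever }n\in S\text{ and }b_S>0.\tag{8}$$

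Together with (4), this gives

$$u_n(\mathbf b+\varepsilon\mathbf 1)\ge\langle\mathbf v_n,\mathbf b\rangle\ge\lambda_n\chi_n(\mathbf b)=\lambda_n/N.\tag{9}$$

*Efficiency.* We show by induction on $|S|$ that $\sum_{n\in S}v_{nS}/\lambda_n\le H_{|S|}$. By (6), some $m\in S$ contributes at most $1/|S|$. By (5), the other terms do not decrease when $S$ is replaced by $S\setminus\{m\}$. So they sum to at most $H_{|S|-1}$, where $H_0=0$. Using (4) and (9), we obtain

$$\frac1N\sum_n\frac{u_n(\mathbf b')}{u_n(\mathbf b+\varepsilon\mathbf 1)}\le\sum_n\frac{\langle\mathbf v_n,\mathbf b'\rangle}{\lambda_n}\le\sum_SH_{|S|}b'_S.\tag{10}$$

*Deviations.* If every player bids her part of $\mathbf b$, the outcome is $\mathbf b$. Suppose player $n$ instead bids $\mathbf a$. By Lemma 1, the outcome $\hat{\mathbf b}$ has $\hat b_S=\min(b_S,a_S)$ for $S\in\mathcal P_n$ with $|S|\ge2$. The charge she saves returns to her private part. Therefore (8) gives

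$$\langle\mathbf v_n,\hat{\mathbf b}-\mathbf b\rangle=\sum_{S\in\mathcal P_n,\,|S|\ge2}(b_S-\hat b_S)\Big(\frac{v_{n\{n\}}}{|S|}-v_{nS}\Big)\le0 .$$

By (4) and (9),

$$u_n(\hat{\mathbf b})\le u_n(\mathbf b+\varepsilon\mathbf 1).\tag{11}$$

*Limit.* Let $\varepsilon\to0$ along a sequence on which $\mathbf b$ converges in $\mathcal F$. For fixed $\mathbf a$, the outcome $\hat{\mathbf b}$ is continuous in $\mathbf b$. So (11) shows that the limit lies in $\mathcal E$. It is then individually rational, so its utilities are positive, and (10) becomes (7).

The welfare bound follows from (7) by the arithmetic–geometric mean inequality. For a coalition $C$, (7) gives $\sum_{n\in C}u_n(\mathbf b')/u_n(\mathbf b)\le|C|H_{|C|}$. ∎

The harmonic number cannot be improved, in two distinct senses.

**Theorem 5.** *Let $0<\varepsilon<1$ and $k\ge1$.*

*(a) For each $N\ge2k$ there are pairwise utilities with $\mathcal E=\{\mathbf b^0\}$, for which a pattern in $\mathcal F\cap\mathcal B_k$ gives every player at least $(1-\varepsilon)H_k$ times her default utility.*

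*(b) For each $N$ there are pairwise utilities with $\mathcal F\cap\mathcal I=\{\mathbf b^0\}$, for which a pattern in $\mathcal B_k$ gives each player $n$ at least $(1-\varepsilon)H_{\min(n,k)}$ times her default utility.*

*Consequently, $\Pi_k(\mathcal F\cap\mathcal I)=\Pi_k(\mathcal E)=H_k$.*

*Proof.* (a) Identify $\mathcal N$ with $\mathbb Z_N$. For $1\le j<k$, put

$$d_{n,n+j}=1,\qquad d_{n,n-j}=\frac{1-\varepsilon}{j+1}.$$

All other $d_{nm}$ are zero. We claim that each $S$ with $|S|\ge2$ has a member $n$ with $v_{nS}<1/|S|$.

Let $D$ be the largest cyclic distance between members of $S$. If $D\ge k$, some member has $v_{nS}=0$. Otherwise $N\ge2(D+1)$, and we count as in Katona's circle argument [14]. Rotate so that $0\in S$. The other members lie in the $D$ pairs $\{j,j-D-1\}$ with $1\le j\le D$. The two elements of a pair are at distance $D+1$, so $|S|\le D+1$. Choose $n$ with $n,n-D\in S$. Then $v_{nS}\le(1-\varepsilon)/(D+1)<1/|S|$, as claimed.

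Suppose an outcome has $b_S>0$ with $|S|\ge2$. The member $n$ just found can bid zero on $S$ and move the freed budget to her private part. By Lemma 1, she gains $b_S(1/|S|-v_{nS})>0$. Thus $\mathcal E=\{\mathbf b^0\}$.

Now assign $1/N$ to each of the $N$ arcs of $k$ consecutive players. This pattern is reciprocal. Each player occupies each position $j=1,\dots,k$ in exactly one arc, and there $v_{nS}\ge(1-\varepsilon)/j$. Her utility is at least $(1-\varepsilon)H_k/N$, while her default utility is $1/N$.

(b) Put $d_{nm}=1$ for $m>n$, and $d_{nm}=(1-\varepsilon)/(n-m+1)$ for $m<n$. If $|S|\ge2$ and $n=\max S$, then $v_{nS}<1/|S|$.

Given $\mathbf b\in\mathcal F\setminus\{\mathbf b^0\}$, let $n$ be the largest player in any nonsingleton set with $b_S>0$. She is the largest member of every such set that contains her. Hence $u_n(\mathbf b)<\chi_n(\mathbf b)=1/N$, and $\mathbf b\notin\mathcal I$.

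Now assign $1/N$ to each set $\{i,\dots,\min(i+k-1,N)\}$, for $1\le i\le N$. Player $n$ occupies positions $1,\dots,\min(n,k)$, which gives the stated utility.

Finally, let $N\to\infty$ and then $\varepsilon\to0$ in (b). This gives $\Pi_k(\mathcal F\cap\mathcal I)\ge H_k$. The inclusion $\mathcal E\subseteq\mathcal F\cap\mathcal I$ and Theorem 4 give $\Pi_k(\mathcal F\cap\mathcal I)\le\Pi_k(\mathcal E)\le H_k$. ∎

Take $C=\mathcal N$ in Theorem 4 and $k=\lfloor N/2\rfloor$ in Theorem 5(a). Some equilibrium can never be improved for all players at once by a factor above $H_N$. Yet in some instances every equilibrium can be improved by nearly $H_{\lfloor N/2\rfloor}$, even within $\mathcal F$. Both numbers are $\ln N+O(1)$.

The default pattern matters for these results. In the resource pool game of [3], the default is $\mathbf e_{\mathcal N}$. Take $N=2$, $d_{12}=1$ and $d_{21}=\varepsilon$. Player 1 strictly prefers this default to every other reciprocal pattern, and can enforce it by bidding it. Every equilibrium therefore has $W=\sqrt\varepsilon$, while equal private shares give $W=1/2$. So no Nash welfare bound like that of Theorem 4 holds there. Section IV involves no default and applies to both games.

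## VI. Applications: inter-operator resource sharing

In the operator model of [3], player $n$ has $U_n$ users. Each of her transmitters divides $b_S$ among its own users. User $\ell$ obtains the rate $r_\ell=\sum_{S\in\mathcal P_n}\pi_{\ell S}\,b_S\,\mu_{\ell S}$, where $\pi_{\ell S}$ is the scheduled fraction. The spectral efficiency $\mu_{\ell S}>0$ is nonincreasing in $S$. The operator's payoff $g_n(\mathbf b)$ is the largest achievable $\alpha$-fair sum, with $\alpha\ge0$.

Define the *equivalent rate*

$$u_n(\mathbf b)=\max_\pi\Big(\frac1{U_n}\sum_\ell r_\ell^{1-\alpha}\Big)^{1/(1-\alpha)},$$

using the geometric mean when $\alpha=1$. Then $g_n$ is an increasing function of $u_n$, so both define the same equilibria.

**Proposition 3.** *Equivalent rates satisfy (A1) and (A2). The values of $\Pi_k(\mathcal F)$, $\Pi_k(\mathcal F\cap\mathcal I)$, $\Pi_k(\mathcal E)$ and $\rho_2$ are unchanged if each operator is restricted to one transmitter and one user, with Shannon rates and interference treated as noise.*

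*Proof.* A power mean of order at most one is continuous, concave and homogeneous on the nonnegative orthant. Maximizing over the compact set of schedules preserves continuity and homogeneity. In the variables $\pi_{\ell S}b_S$, both the rates and the constraints are linear, so concavity is also preserved. Positivity of $\mu_{\ell S}$ gives $u_n(\mathbf e_{\{n\}})>0$, and its monotonicity gives (A2).

Given numbers $d_{nm}$, take unit noise and signal power $P$. Let the interference power from $m$ at the user of $n$ be $P^{1-d_{nm}}$. Then

$$\mu_{nS}=\log_2\Big(1+\frac{P}{1+\sum_{m\in S\setminus\{n\}}P^{1-d_{nm}}}\Big).$$

As $P\to\infty$, the ratio $\mu_{nS}/\mu_{n\{n\}}$ tends to the coefficient $v_{nS}$ in (1). Rescaling a utility changes neither welfare ratios nor equilibria. The rescaled utilities converge uniformly on $\mathcal B$, so the ratios in Theorem 2 and Proposition 2 are approached.

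The uniqueness claims in Theorem 5 use only finitely many strict inequalities $v_{nS}<1/|S|$. These persist for large $P$. ∎

The lower bound on $\rho_N$ in Theorem 3 uses utilities that are not pairwise. We do not claim its rate of convergence for single-link operators.

For proportional fair operators ($\alpha=1$) we have $g_n=U_n\ln u_n$. The two centralized schedulers of [3] maximize $\sum_ng_n$ over $\mathcal B$ and over $\mathcal F$. With equal loads $U_n$, the welfare $W$ is the geometric mean of all user rates. Reciprocity therefore reduces this mean by less than $8.2\%$ for two operators, and by a factor below $e$ for any number of operators.

For unequal loads $U_1\ge\dots\ge U_N$, parts (a) and (b) of Theorem 1 and the rearrangement inequality give

$$\max_{\mathcal B}\sum_ng_n-\max_{\mathcal F}\sum_ng_n\le\sum_{j=1}^NU_j\ln\frac Nj .$$

## VII. Conclusion

For concave, homogeneous utilities that do not increase with interference, instantaneous reciprocity costs less than a factor $e$ in Nash welfare, and no smaller constant works. If operators must also be guaranteed the value of their private shares, the worst-case cost is $H_k$ against patterns with at most $k$ operators per part. The best equilibrium of the mutual renting game has this same worst-case cost.

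That equilibrium comes from a fixed-point argument, and we do not show that the greedy procedures of [3] reach it. Finding a negotiation protocol with a logarithmic guarantee remains open, as does the exact value of $\rho_N$ for $N\ge3$.

## Appendix A: Proof of Theorem 3

*An integral formula.* Let $x_1,\dots,x_k>0$ have sum $s$, and put $c_i=x_i/s$. Define $\Theta(x)=\sum_j\min(x,x_j)$. Then

$$-\ln t_i(c)=\ln\frac{s}{\Theta(x_i)}=\int_{x_i}^\infty\frac{\Theta'(x)}{\Theta(x)}\,dx .$$

For almost every $x$, we have $\sum_{i:\,x_i<x}x_i=\Theta(x)-x\Theta'(x)$. Multiply the display by $x_i$, sum over $i$, and use $\int_0^\infty\Theta'=s$. This gives

$$s\,\big(1-\Psi(c)\big)=\int_0^\infty\frac{x\,\Theta'(x)^2}{\Theta(x)}\,dx.\tag{12}$$

The right side is positive. Applying this to the positive entries of a maximizer shows that $\kappa_k<1$.

*Upper bound.* Take $s=1$, $k\le N$ and $N\ge3$. Put $x_0=1/(N\ln^2N)$. Then $\Theta(x_0)\le1/\ln^2N$ and $\Theta(1)=1$. By Cauchy–Schwarz and (12),

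$$2\Big(1-\frac1{\ln N}\Big)\le\int_{x_0}^1\frac{\Theta'}{\sqrt\Theta}\,dx\le\sqrt{\big(1-\Psi(c)\big)\ln(1/x_0)} .$$

Hence

$$1-\kappa_N\ge\frac{4(1-1/\ln N)^2}{\ln N+2\ln\ln N}=\frac{4-o(1)}{\ln N}.$$

*Lower bound.* Partition the $N$ players into any classes, of sizes $x_1,\dots,x_k$. Set $v_{nS}=1$ if $S$ has at most one member in each class, and $v_{nS}=0$ otherwise. These linear utilities satisfy (A1), (A2) and condition (i) of Lemma 2. The uniform pattern on sets with exactly one member in each class satisfies (ii). Therefore

$$\ln\rho_N\ge\Psi(x_1/N,\dots,x_k/N).$$

It remains to choose the sizes. For large $N$, put

$$M=\Big\lfloor\frac N{\ln^2N}\Big\rfloor,\qquad Z_m=\sum_{l\le m}\frac{H_l}l=\frac12\Big(H_m^2+\sum_{l\le m}\frac1{l^2}\Big),\qquad a=\frac N{Z_M}\sim\frac{2N}{\ln^2N}.$$

The numbers $\sigma_m=aH_m/m$, for $1\le m\le M$, are decreasing and sum to $N$. The smallest is $\sigma_M\sim2\ln N$.

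Round them all down, and then add one to the first $N-\sum_m\lfloor\sigma_m\rfloor$ of them. This gives integers $s_1\ge\dots\ge s_M\ge1$ with sum $N$. Moreover, $s_m=(1+o(1))\sigma_m$ uniformly in $m$.

Take $k=s_1$ and $x_j=|\{m:s_m\ge j\}|$. These sizes sum to $N$. The derivative $\Theta'$ equals $s_m$ on $(m-1,m)$ and vanishes beyond $M$. In particular, $\Theta(m-1)\ge(1-o(1))\,aH_{m-1}^2/2$. The integral in (12) is therefore at most

$$s_1+\sum_{m=2}^M\frac{m\,s_m^2}{\Theta(m-1)}\le(1+o(1))\,a\Big(1+2\sum_{m=2}^M\frac{H_m^2}{m\,H_{m-1}^2}\Big)=(2+o(1))\,a\ln M .$$

The last expression is $(4+o(1))N/\ln N$. So $1-\ln\rho_N\le(4+o(1))/\ln N$. Since $\ln\rho_N\le\kappa_N$, both asymptotic formulas follow. ∎

## Appendix B: Proof of Lemma 3

We use Kakutani's theorem [15]: a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

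Suppose all entries of $\mathbf b$ lie in $[0,2]$. By (4), every supergradient of $u_n$ at $\mathbf b+\varepsilon\mathbf 1$ has entries in $[0,L]$, where $L=\max_nu_n((2+\varepsilon)\mathbf 1)/\varepsilon$.

Consider the box of triples $(\mathbf b,\lambda,\mathbf v)$ with $b_S\in[0,2]$, $\lambda_n\in[0,NL+1]$ and $v_{nS}\in[0,L]$. Write $m_S=\min_{n\in S}(|S|v_{nS}-\lambda_n)$. Map each triple to the set of all $(\mathbf b',\lambda',\mathbf v')$ such that:

- $b'_S$ maximizes $b'_S\,m_S$ over $[0,2]$;
- $\lambda'_n$ maximizes $\lambda'_n\,(\chi_n(\mathbf b)-1/N)$ over $[0,NL+1]$;
- $\mathbf v'_n$ is a supergradient of $u_n$ at $\mathbf b+\varepsilon\mathbf 1$.

The values are nonempty and convex, since $\mathbf b+\varepsilon\mathbf 1$ is an interior point of the orthant. The graph is closed by continuity. Take a fixed point.

If $\chi_n(\mathbf b)>1/N$, then $\lambda_n=NL+1$. This forces $m_S<0$, and hence $b_S=0$, for every $S\in\mathcal P_n$, which is a contradiction. So all charges are at most $1/N$, and $b_S\le|S|/N<2$. It follows that $m_S\le0$ for all $S$, with equality when $b_S>0$. This is (6).

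Taking $S=\{n\}$ gives $\lambda_n\ge v_{n\{n\}}>0$. A charge below $1/N$ would force $\lambda_n=0$. Hence $\mathbf b\in\mathcal F$. ∎
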